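# Three-Hop Survivable Network Design on a Line: Hardness and Integrality Gap

Claude

*Autonomous unpublished manuscript*

Given points in a Euclidean space and a set of demand pairs, we look for a shortest network on these points that joins each pair by two node-disjoint paths of at most $L$ edges. We show that for every fixed $L\ge 3$, approximating this problem within any constant factor is NP-hard, even when the points lie on a line. For $n$ points, a factor $(\log n)^{\gamma}$, for some $\gamma>0$, is also excluded unless NP has quasi-polynomial time algorithms. For $L=3$ and every fixed dimension, we prove that the worst-case integrality gap of the natural formulation is $\Theta(\log n/\log\log n)$. The gap keeps this order after adding all the inequalities studied by Diarrassouba, Kutucu and Mahjoub. The upper bound comes from a polynomial time rounding algorithm.

**Keywords:** survivable network; node-disjoint paths; hop constraint; Euclidean weights; integrality gap; hardness of approximation

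## 1. INTRODUCTION

Let $G=(N,E)$ be a complete graph with $n\ge3$ nodes and edge weights $w$, and let $D$ be a set of demands $(s,t)$, $s\ne t$. An *$L$-path* is a path with at most $L$ edges. The *Two Node-Disjoint Hop-Constrained Survivable Network Design Problem* (TNHNDP) asks for a lightest edge set in which the ends of every demand are joined by two internally node-disjoint $L$-paths. We call an instance *Euclidean* if its nodes are distinct points of $\mathbb R^d$ and $w$ is the Euclidean distance. It is *on a line* if $d=1$.

In [9], Diarrassouba et al. study the TNHNDP polytope for $L=3$. They strengthen the natural formulation with several families of inequalities, two of which come from the work of Huygens et al. [15] on the edge-disjoint version. Their Branch-and-Cut algorithm is tested on Euclidean instances in the plane, and large gaps remain on the bigger ones. Among the remedies they propose are a search for further facets and the use of the triangle inequality. We show that in the worst case these remedies cannot give a bounded gap in polynomial time, unless P = NP.

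When all demands have a common source and one path per demand suffices, the triangle inequality is known to help. Althaus et al. [1] give an $O(\log n)$-approximation for metric hop-constrained spanning trees. For a fixed hop limit, Kantor and Peleg [16] obtain a constant factor for Steiner trees in every metric, and Laue and Matijević [17] obtain an approximation scheme for spanning trees in the plane. The closest work to our setting is that of Böhm et al. [3], who solve the hop-constrained Steiner tree problem on a line exactly in polynomial time.

For arbitrary demands in general graphs, strong hardness results follow from work on spanners, such as that of Dinitz et al. [11]. These reductions rely on the absence of most edges, and they do not carry over to a complete geometric graph. The algorithms of Haeupler et al. [14], Chekuri and Jain [7], and Gholami and Hajiaghayi [13] handle arbitrary demands but are allowed to exceed the hop limit. We know of no published superconstant lower bound, on the approximation ratio or on the integrality gap, for Euclidean instances of fixed dimension. We prove both in dimension one, and we determine the order of the gap for $L=3$.

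Section 2 defines the relaxations and states the results. Section 3 gives a construction that turns a covering problem on two trees into an instance on a line. We apply it to the integrality gap in Section 4 and to hardness in Section 5. Section 6 presents the rounding algorithm, and Section 7 lists some open questions.

We end this section with notation. A node is a *terminal* if it belongs to a demand, and a *Steiner node* otherwise. The optimal value is denoted by OPT. We write $\delta(v)$ for the set of edges at $v$, and $[v,C]$ for the set of edges joining $v$ to a node in $C$. For $F\subseteq E$, we let $x(F)=\sum_{e\in F}x(e)$, and $x^F$ is the incidence vector of $F$. The word *vertex* is reserved for auxiliary trees and graphs. In a rooted tree, a vertex counts as its own descendant.

## 2. THE NATURAL FORMULATION AND ITS STRENGTHENINGS

Let $L=3$. For a partition $(V_0,\dots,V_4)$ of $N$ with $s\in V_0$ and $t\in V_4$, the edges joining sets whose indices differ by at least two form a *3-$st$-path-cut*. The linear relaxation of the natural formulation [9] is the set $P$ of vectors $x\in[0,1]^E$ such that, for all $(s,t)\in D$,

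$$x(S)\ge 2\quad\text{for every $st$-cut or 3-$st$-path-cut $S$ of }G,\tag{2.1}$$

$$x(S)\ge 1\quad\text{for every $st$-cut or 3-$st$-path-cut $S$ of }G-z,\ z\ne s,t.\tag{2.2}$$

These inequalities can be separated in polynomial time [9].

For $D'\subseteq D$, let $\mathrm{TNHNDP}(G,D')$ be the convex hull of the incidence vectors of the edge sets that are feasible for $D'$. For an integer $q\ge1$, define

$$P_q=\bigcap\{\mathrm{TNHNDP}(G,D') : D'\subseteq D,\text{ and some set of at most $q$ nodes meets every demand of }D'\}.$$

Then $\mathrm{TNHNDP}(G,D)\subseteq P_q\subseteq P$. A generalized path-cut or $st$-jump inequality is derived from one demand, a double cut inequality from two, and a rooted partition inequality from demands with a common source. Hence $P_2$ satisfies all the valid inequalities of [9]. It also satisfies every other inequality that is valid for a rooted subproblem.

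The *gap* of a relaxation is the ratio of OPT to the minimum of $wx$ over that relaxation. Our results are the following.

**Theorem 1.** *Fix $L\ge3$ and consider the TNHNDP on a line.*

1. *Approximating OPT within any constant factor is NP-hard.*
2. *There is $\gamma>0$ such that OPT cannot be approximated within $(\log n)^\gamma$ in polynomial time, unless every problem in NP can be solved in deterministic quasi-polynomial time.*

*Both statements remain true if each demand requires two edge-disjoint $L$-paths, or a single $L$-path.*

**Theorem 2.** *For $L=3$, there are instances on a line with arbitrarily large $n$ for which the gap of $P_q$ is*

$$\Omega\!\left(\frac{\log n}{\log(q\log n)}\right)\quad\text{for every } q\ge1 .$$

**Theorem 3.** *Let $L=3$ and fix $d$. For every Euclidean instance in $\mathbb R^d$ and every $x\in P$, there is a solution of weight $O(\log n/\log\log n)\cdot wx$. For rational data, it can be found in polynomial time.*

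The instances in Theorem 2 have $g^{\Theta(g)}$ nodes, with one instance for each integer $g\ge5$. We therefore obtain the following.

**Corollary 4.** *Let $L=3$ and fix $d\ge1$. Over Euclidean instances in $\mathbb R^d$ with at most $n$ nodes, the worst gap of $P$ is $\Theta(\log n/\log\log n)$. The same holds for $P_q$ whenever $q\le(\log n)^{O(1)}$.*

## 3. INSTANCES ON A LINE

### 3.1. Two-Tree Systems

A *two-tree system* consists of two disjoint rooted trees $T$ and $T'$, a set of *clients*, and a nonempty set $Q$ of *requests*. Each client $z$ is attached to a vertex $A(z)$. It is a *left* client if $A(z)$ is in $T$, and a *right* client if $A(z)$ is in $T'$. A request is a pair $(z,z')$ of a left and a right client. We write $\deg(z)$ for the number of requests containing $z$, and assume that $\deg(z)\ge1$. Let $\Lambda(z)$ be the set of leaves descending from $A(z)$.

A *link* is a pair formed by a leaf of $T$ and a leaf of $T'$. Suppose that we choose a set $M$ of links and a *list* $H(z)\subseteq\Lambda(z)$ for each client. A request $(z,z')$ is *served* if $M$ contains a link of $H(z)\times H(z')$.

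Let $g\ge5$ and $Z\ge1$ be integers. The system is

- *$Z$-solvable* if all requests can be served with lists of size one and at most $Z$ links;
- *$(g,Z)$-resistant* if lists of size at most $g$ and at most $gZ$ links always serve fewer than half of the requests.

### 3.2. The Construction

Suppose that both trees have depth at most $m\ge1$ and that every vertex has at most $\Delta$ children. Let

$$\lambda=8\Delta g,\qquad W=gZ|Q|.$$

A vertex $A$ of depth $i$ has *scale* $\rho(A)=\lambda^{-i}$. Place the root of $T$ at $0$ and the root of $T'$ at $g|Q|+3$. Place the $j$th child of $A$ at distance $(1+j/\Delta)\rho(A)$ to the right of $A$. This placement has three properties.

- **(P1)** Every proper descendant of $A$ lies to the right of $A$, at distance between $\rho(A)$ and $3\rho(A)$.
- **(P2)** Vertices of different trees are at distance between $g|Q|$ and $4g|Q|$.
- **(P3)** Every vertex that does not descend from $A$ is at distance at least $g\rho(A)$ from $A$.

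Property (P1) follows from $2\lambda/(\lambda-1)\le3$, and it implies (P2). For (P3), ancestors of $A$ and vertices of the other tree are covered by (P1) and (P2). Any remaining vertex and $A$ descend from different children of some vertex $A_0$. Their distance is then at least

$$\rho(A_0)/\Delta-3\rho(A_0)/\lambda=(8g-3)\rho(A_0)/\lambda\ge g\rho(A).$$

We now define the instance. At each leaf $u$, put two Steiner nodes $u^1$ and $u^2$. For each client $z$, put

$$gZ\deg(z)/\rho(A(z))$$

terminals at $A(z)$, called the *copies* of $z$. For each request $(z,z')$, create a demand from every copy of $z$ to every copy of $z'$. The number of nodes satisfies

$$n\le 2W\lambda^m+4\Delta^m.\tag{3.3}$$

All positions are multiples of $\lambda^{-m}$. To make the nodes distinct, number them and move the $i$th one to the right by $i\,n^{-3}\lambda^{-m}$. This changes $wx$ by at most $1$ for every $x\in[0,1]^E$.

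Let $\pi_z$ be a probability distribution on $\Lambda(z)$ for each client $z$. Let $y_{uv}\in[0,1]$ be numbers indexed by the links, with sum at most $Z$. The associated *standard vector* $x$ is given, for $i=1,2$, by

$$x(\bar z u^i)=\pi_z(u)\ \text{ for every copy $\bar z$ of $z$ and } u\in\Lambda(z),\qquad x(u^iv^i)=y_{uv}.$$

All its other entries are zero.

**Theorem 5.** *The instance has the following properties.*

1. *Every standard vector has weight at most $21W$. In particular, if the system is $Z$-solvable, then $\mathrm{OPT}\le21W$ for $L=3$.*
2. *If the system is $(g,Z)$-resistant, then every edge set containing a 3-path for each demand has weight greater than $gW/5$.*

**Proof.** We compute with the positions before the nodes are moved. Since $gW\ge25$, it suffices to prove the bounds $20W$ and $gW/4$.

By (P1) and (P2), a standard vector has weight at most

$$\sum_z 6gZ\deg(z)+2Z\cdot4g|Q|=20W.$$

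If the system is $Z$-solvable, its lists and links define a standard $0$–$1$ vector. If the link $(u,v)$ serves $(z,z')$, this vector contains the paths $(\bar z,u^i,v^i,\bar z')$, $i=1,2$, for all copies $\bar z$ and $\bar z'$. It is therefore a solution.

For the second statement, suppose that $F$ contains a 3-path for each demand and that $w(F)\le gW/4$. Call a client $z$ *expensive* if every copy $\bar z$ satisfies $w(F\cap\delta(\bar z))\ge g\rho(A(z))$. Summing over the copies gives

$$g^2Z\sum_{z\text{ expensive}}\deg(z)\le2w(F)\le g^2Z|Q|/2 .$$

So at least half of the requests have no expensive client.

Give the expensive clients empty lists. For any other client $z$, choose a copy $\bar z$ with $w(F\cap\delta(\bar z))<g\rho(A(z))$. By (P3), all neighbors of $\bar z$ in $F$ lie at descendants of $A(z)$. By (P1), fewer than $g$ of them lie at proper descendants. Fix a descendant leaf for every tree vertex, and map each node of $G$ to the leaf fixed for its position. Let $H(z)$ be the image of $\bar z$ and its neighbors. Then $H(z)\subseteq\Lambda(z)$ and $|H(z)|\le g$.

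Let $M$ be the image of the edges of $F$ that join the two trees. By (P2), $|M|\le w(F)/(g|Q|)\le gZ$.

Consider a request $(z,z')$ with no expensive client, and a 3-path of $F$ between the chosen copies $\bar z$ and $\bar z'$. Every node of this path equals or is adjacent to one of its ends. The node $\bar z$ and its neighbors lie in $T$, while $\bar z'$ and its neighbors lie in $T'$. An edge of the path that joins the two trees is therefore mapped into $H(z)\times H(z')$. Thus at least half of the requests are served, a contradiction. ∎

## 4. A LOWER BOUND ON THE INTEGRALITY GAP

Let $m=4g$, $\Delta=4g+1$ and $Z=\Delta^m$. Take for $T$ and $T'$ complete $\Delta$-ary trees of depth $m$. Attach one client to each vertex, and identify the client with the vertex. The requests are the pairs $(A,A')$, with $A$ in $T$ and $A'$ in $T'$, whose depths add up to $m$. Thus $|Q|=(m+1)Z$, and every request satisfies $|\Lambda(A)||\Lambda(A')|=Z$. Boxes of equal area and different shapes are used in a related way in the lower bounds of Pach and Tardos [18] for $\varepsilon$-nets.

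**Lemma 6.** *This system is $(g,Z)$-resistant.*

**Proof.** Take lists of size at most $g$. Mark a vertex $A$ of $T$ if $\Lambda(A)$ meets the list of a proper ancestor of $A$. The number of marked vertices of depth $i$ is at most

$$g(\Delta^i-1)/(\Delta-1)<\Delta^i/4 .$$

Hence fewer than $|Q|/4$ requests have a marked left client.

If a link $(u,v)$ serves two requests, their left clients are distinct ancestors of $u$, and both have $u$ in their lists. The deeper one is then marked. So each link serves at most one request with an unmarked left client. It follows that $gZ$ links serve fewer than $|Q|/4+gZ<|Q|/2$ requests. ∎

Let $x$ be the standard vector in which every $\pi_z$ is uniform and $y_{uv}=1/Z$ for all $Z^2$ links.

**Lemma 7.** *Let $j$ be the least integer with $\Delta^j\ge2q$. The vector $x'$ given by $x'(e)=\min\{1,8j\,x(e)\}$ belongs to $P_q$.*

**Proof.** Suppose that a set of at most $q$ nodes meets every demand of $D'$. Let $Y$ be the set of clients having a copy among these nodes.

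For $A\in Y$, obtain $\Lambda^*(A)$ from $\Lambda(A)$ by deleting the leaves that descend from a member of $Y$ at least $j$ levels below $A$. At most a fraction $q\Delta^{-j}\le1/2$ of the leaves is deleted. Moreover, each leaf lies in $\Lambda^*(A)$ for at most $j$ members $A$ of $Y$, because these members are ancestors of the leaf whose depths differ by less than $j$. For $A\notin Y$, let $\Lambda^*(A)=\Lambda(A)$.

Choose leaves $u_A\in\Lambda^*(A)$ uniformly and independently. Form $F$ by joining all copies of each $A$ to $u_A^1$ and $u_A^2$, and by adding $u_A^iu_{A'}^i$, $i=1,2$, for each request $(A,A')$ that meets $Y$. Then $F$ is feasible for $D'$.

An edge $e$ at a copy lies in $F$ with probability at most $2x(e)$. An edge $u^iv^i$ can be produced by at most $2j$ requests, each with probability at most $4/Z$. Hence $\mathbb E[x^F]\le x'$. Since supersets of solutions are solutions, $\mathrm{TNHNDP}(G,D')$ is closed under increasing coordinates within $[0,1]^E$. It therefore contains $x'$. ∎

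**Proof of Theorem 2.** By Theorem 5 and Lemmas 6 and 7, the gap of $P_q$ is at least

$$\frac{gW/5}{8j\cdot21W}=\frac{g}{840j}.$$

By (3.3) and $n\ge\Delta^m$, we have $\log n=\Theta(g\log g)$. Since $j\le1+\log(2q)/\log\Delta$, we get

$$g/j=\Omega\big(g\log g/\log(qg)\big)=\Omega\big(\log n/\log(q\log n)\big).\qquad∎$$

## 5. HARDNESS OF APPROXIMATION

### 5.1. The Coloring Game

Let $\Gamma$ be a 5-regular graph with $n_0$ vertices, and let $\ell\ge1$. Put $\mathcal E=E(\Gamma)^\ell$, $\mathcal V=V(\Gamma)^\ell$ and $\Sigma=\mathbb Z_3^\ell$. For $v\in\mathcal V$ and $e\in\mathcal E$, write $v\sim e$ if each coordinate of $v$ is an end of the corresponding coordinate of $e$.

A *label* $c$ of $e$ gives, separately in each coordinate, two distinct colors of $\mathbb Z_3$ to the two ends of the edge. Thus $e$ has $6^\ell$ labels. For $v\sim e$, a label $c$ induces an element $c(v)\in\Sigma$, and each element of $\Sigma$ is induced by exactly $2^\ell$ labels.

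A *strategy* chooses a label $c_e$ for each $e$ and an element $b_v\in\Sigma$ for each $v$. Its *value* is the fraction of pairs $v\sim e$ with $c_e(v)=b_v$. The next theorem combines a result of Feige et al. [12] with the parallel repetition theorem of Raz [19]; see [8, Theorem 2.1 and Corollary 2.3].

**Theorem 8 ([12, 19]).** *There is $\beta\in(0,1)$ such that it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs for which, for every $\ell$, all strategies have value at most $\beta^\ell$.*

Fix an integer $k\ge2$ such that $\eta=1+2^{1-k}$ satisfies $\eta\beta<1$. Given $g\ge 5$, let $\theta=1/(32g)$, and let $\ell$ be the least integer with

$$(\eta\beta)^\ell<\theta^{k+3}.\tag{5.4}$$

Finally, let

$$p=24g\,2^\ell,\qquad Z=2^\ell|\Sigma|^p|\mathcal V|^p.$$

Note that $\ell=O(\log g)$ and $p=g^{O(1)}$.

### 5.2. The Reduction

The system will contain the game at each of $p$ levels. A 3-coloring allows the same links to be used at all levels. Conversely, we will show that any substantial sharing of links between levels yields a good strategy.

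The vertices of $T$ are the words of length at most $p$ over $\Sigma$, ordered by the prefix relation. Its leaves are written $a=(a_1,\dots,a_p)$.

The root of $T'$ has a child for each $\mathbf v=(v_1,\dots,v_p)\in\mathcal V^p$. Below this child are the vertices $(\mathbf v;b_j,\dots,b_p)$, with $1\le j\le p$ and $b_i\in\Sigma$. The parent of such a vertex is obtained by deleting $b_j$. We abbreviate parts of sequences by $a_{<j}$, $b_{\ge j}$, and so on.

A *context of level $j$*, for $1\le j\le p$, is a tuple

$$\kappa=\big(j,\ a_{<j},\ (v_i)_{i\ne j},\ b_{>j}\big).$$

For each context $\kappa$, each $e\in\mathcal E$ and each label $c$ of $e$, create a left client $(\kappa,e,c)$ attached to $a_{<j}$. For each $v\sim e$, create a request between this client and a new right client. The right client is attached to $(\mathbf v;b_{\ge j})$, where $v_j=v$ and $b_j=c(v)$.

We call $(a_{<j},\mathbf v,b_{\ge j})$ the *cell* of the request. Every level has $Z/2^\ell$ cells, and every cell contains $5^\ell2^\ell$ requests.

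The next lemma uses the symmetry of colorings under permutations of the colors, as is done in [8, 12].

**Lemma 9.** *If $\Gamma$ is 3-colorable, then the system is $Z$-solvable.*

**Proof.** Apply a proper coloring coordinatewise to obtain $\chi:\mathcal V\to\Sigma$. For each $\sigma\in\{1,-1\}^\ell$, each leaf $a$ and each $\mathbf v$, take the link between $a$ and $(\mathbf v;b_{\ge1})$, where

$$b_i=\sigma\chi(v_i)+a_i,\qquad i=1,\dots,p.\tag{5.5}$$

Products are taken coordinatewise. This gives at most $Z$ links.

Consider a left client $(\kappa,e,c)$ of level $j$. Every permutation of $\mathbb Z_3$ is an affine map. So there are $\sigma$ and $a_j$ with $c(v)=\sigma\chi(v)+a_j$ for all $v\sim e$. For $i>j$, define $a_i=b_i-\sigma\chi(v_i)$. Together with $a_{<j}$, this determines a leaf $a$ that depends only on the client. Give the client the list $\{a\}$.

For each request of this client, (5.5) holds for $i\ge j$. Define $b_{<j}$ by (5.5), and give the right client the list $\{(\mathbf v;b_{\ge1})\}$. The request is then served. ∎

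**Lemma 10.** *If all strategies have value at most $\beta^\ell$, then the system is $(g,Z)$-resistant.*

**Proof.** Suppose that lists of size at most $g$ and a set $M$ of at most $gZ$ links serve at least half of the requests. We build a strategy in four steps.

*Step 1: choosing a level.* For $1\le j\le p+1$, let $M_j$ be the set of triples $(a,\mathbf v,b_{\ge j})$ obtained from the links of $M$ by forgetting $b_{<j}$. The whole leaf $a$ is retained. Then

$$gZ\ge|M_1|\ge\dots\ge|M_{p+1}|.$$

All levels have the same number of requests, so at least $p/3$ levels have at least a quarter of their requests served. One of these levels, say $j$, satisfies

$$|M_j|-|M_{j+1}|\le\frac{3gZ}{p}=\frac18\cdot\frac{Z}{2^\ell}.\tag{5.6}$$

For each member of $M_{j+1}$, *keep* one of its extensions in $M_j$ and discard the others. A member $(a,\mathbf v,b_{\ge j})$ of $M_j$ determines one cell, namely $(a_{<j},\mathbf v,b_{\ge j})$. At level $j$, the links that give rise to this member can serve only requests of that cell. By (5.6), the discarded members determine at most one eighth of the cells. Hence at least one eighth of the requests of level $j$ are served by a link whose triple is kept.

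*Step 2: choosing a context.* Take a context $\kappa$ of level $j$ and $v\in\mathcal V$, and put $v_j=v$. Let $X_{\kappa,v}$ be the set of leaves $a$ extending $a_{<j}$ such that $(a,\mathbf v,b_{>j})\in M_{j+1}$. For $a\in X_{\kappa,v}$, let $\varphi_{\kappa,v}(a)$ be the entry $b_j$ of the kept extension.

There are $|\Sigma|^{p-1}|\mathcal V|^p$ pairs $(\kappa,v)$, so the average size of $X_{\kappa,v}$ is at most $g6^\ell$. Replace each set of size greater than $16g6^\ell$ by the empty set. This concerns at most $1/16$ of the pairs, and hence at most $1/16$ of the requests of level $j$.

By averaging, we can fix a context $\kappa$, which we drop from the subscripts, with the following property. For a uniformly random choice of $e$, of a label $c$ of $e$, and of $v\sim e$,

$$\Pr\big[\text{some }a\in H(\kappa,e,c)\cap X_v\text{ satisfies }\varphi_v(a)=c(v)\big]\ge1/16.\tag{5.7}$$

*Step 3: finding many distinct leaves.* Define

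$$f(e,c,a)=\Pr_{v\sim e}\big[a\in X_v\text{ and }\varphi_v(a)=c(v)\big].$$

Let $a(e,c)$ be a leaf maximizing $f(e,c,\cdot)$. Since lists have size at most $g$, (5.7) shows that the average of $f(e,c,a(e,c))$ is at least $1/(16g)=2\theta$. Call $(e,c)$ *good* if $f(e,c,a(e,c))\ge\theta$. At least a fraction $\theta$ of the pairs $(e,c)$ are good.

We claim that, for all $e$ and $a$,

$$\sum_c f(e,c,a)^k\le\eta^\ell.\tag{5.8}$$

Draw $k$ independent tuples $v\sim e$. The left side is the expected number of labels $c$ for which the event defining $f$ holds for all $k$ draws. In a given coordinate, all draws select the same end with probability $2^{1-k}$. In that case at most two choices remain for this coordinate of $c$, and otherwise at most one remains. The draws in different coordinates are independent, which gives (5.8).

Let $Y_e=\{a(e,c):(e,c)\text{ is good}\}$. By (5.8), each leaf of $Y_e$ arises from at most $\eta^\ell\theta^{-k}$ good pairs $(e,c)$. Therefore

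$$|Y_e|\le6^\ell,\qquad \mathbb E_e|Y_e|\ge\theta^{k+1}6^\ell\eta^{-\ell}.$$

For each $a\in Y_e$, fix a label $c_{e,a}$ with $f(e,c_{e,a},a)\ge\theta$.

*Step 4: defining the strategy.* We use the min-wise sampling of Broder [4]. Order the leaves of $T$ uniformly at random. Give $e$ the label $c_{e,a}$, where $a$ is the first leaf of $Y_e$. Give $v$ the element $\varphi_v(a')$, where $a'$ is the first leaf of $X_v$. Choose arbitrarily when a set is empty.

A given leaf of $Y_e\cap X_v$ comes first in $Y_e\cup X_v$ with probability at least $1/(17g6^\ell)$, and these events are disjoint for different leaves. The expected value of the strategy is thus at least

$$\frac1{17g6^\ell}\,\mathbb E_e\sum_{a\in Y_e}f(e,c_{e,a},a)\ \ge\ \frac{\theta^{k+2}\eta^{-\ell}}{17g}\ \ge\ \theta^{k+3}\eta^{-\ell}.$$

By (5.4), this exceeds $\beta^\ell$, a contradiction. ∎

### 5.3. Proof of Theorem 1

First let $L=3$. Apply the construction of Section 3 with $m=p+1$ and $\Delta=n_0^{\ell p}$. Its running time and its number of nodes are at most $n_0^{O(\ell p^2)}=n_0^{g^{O(1)}}$. The same bound holds for the coordinates once they are scaled to integers.

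In the first case of Theorem 8, Lemma 9 and Theorem 5 give two node-disjoint 3-paths per demand with total weight at most $21W$. In the second case, Lemma 10 and Theorem 5 show that even one 3-path per demand requires weight greater than $gW/5$. The ratio of these bounds is $g/105$, and it applies to all three versions of the problem.

Next we show how to pass from $L$ to $L+1$. Consider an instance on a line with distinct integer coordinates, in which no node is both a source and a destination. Let $J=w(E)$. Replace each source $s$ by $2J+3$ nodes at the same point. Two of them are Steiner nodes $s^1$ and $s^2$. The others are new sources, each inheriting all demands of $s$.

Let $F$ be a solution for $L$. Replace each end $s$ of an edge of $F$ that is a source by both $s^1$ and $s^2$, and join the corresponding new sources to $s^1$ and $s^2$. This gives a solution for $L+1$ of weight at most $4w(F)$.

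Conversely, suppose that $F'$ contains an $(L+1)$-path for every new demand and that $w(F')<J$. For each $s$, some new source has incident weight less than $1$, so all its neighbors lie at the point $s$. Merging coincident nodes therefore gives an $L$-path for every old demand, with weight at most $w(F')$. If instead $w(F')\ge J$, the old edge set $E$ gives such paths with weight at most $w(F')$.

Finally, separate coincident nodes as in Section 3 and rescale. The size and the coordinates grow polynomially, the ratio falls by at most a constant factor, and the hypotheses on the instance are preserved.

For each fixed $L\ge3$, we thus obtain a ratio $\Omega(g)$ in time $n_0^{g^{O(1)}}$. Taking $g$ to be a large constant proves the first statement. Taking $g=\lceil\log n_0\rceil$ gives a quasi-polynomial reduction with $\log n\le g^{c}$ for some constant $c$. The second statement follows with $\gamma=1/(2c)$. ∎

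## 6. ROUNDING ALGORITHM

In this section we prove Theorem 3. We first construct one 3-path per demand and then obtain a second path at a constant factor. Constants may depend on $d$, so we may measure lengths $|uv|$ in the maximum norm. Let $\omega=\sum_e|e|\,x(e)$, and let $B(v,r)$ be the set of nodes within distance $r$ of $v$. An instruction to join a node to itself is ignored.

### 6.1. Flows, Cubes and Relays

Bendali et al. [2] associate with each demand $(s,t)$ a layered digraph whose $st$-dipaths correspond to 3-paths of $G$ (see also [9, proof of Theorem 21]). Each edge $e$ gives at most two arcs, each of capacity $x(e)$, and (2.1) implies that the digraph has an $st$-flow of value two. Halving and decomposing this flow gives a *random path* of the demand. This is a random 3-path from $s$ to $t$ that uses each edge $e$ with probability at most $x(e)$.

We use standard shifted grids, in the spirit of Chan [5]. For $\tau\in\{0,1/3\}^d$, the *grid* $\tau$ consists of the cubes

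$$2^i\big([0,1)^d+z+(-1)^i\tau\big),\qquad i\in\mathbb Z,\ z\in\mathbb Z^d.$$

Two cubes of one grid are nested or disjoint. In each coordinate, the boundaries at scale $2^i$ for the two shifts are at least $2^i/3$ apart. Hence every ball $B(v,r)$ lies in a cube of side at most $12r$ in some grid. We consider only cubes that contain a node, and we compare only cubes of the same grid.

Let $\alpha\ge2$ be an integer of order $\log n/\log\log n$. The *class* of a cube $C$ is $\lfloor\log_\alpha|C\cap N|\rfloor$. There are $O(\alpha)$ classes.

For a fixed grid and class $j$, the inclusionwise minimal sets $C\cap N$ are disjoint, and each has at least $\alpha^j$ nodes. Pick one node in each. For a cube $C$ of this grid and class, let $H(C)$ be the set of picked nodes in $C$. Then

$$1\le|H(C)|<\alpha,\qquad H(C')\subseteq H(C)\ \text{ if $C'\subseteq C$ have the same class}.\tag{6.9}$$

Fix a node $h(C)\in H(C)$.

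Call a cube a *top cube* if its parent has a larger class. Top cubes of one grid and class are disjoint. If $C$ lies in a cube of larger class, let $\widehat C$ be the top cube that contains $C$ and has the same class. It lies in every cube of larger class that contains $C$.

Next we adapt the filtering and clustering method for facility location [20]. For a terminal $v$, put

$$r_v=8\sum_{e\in\delta(v)}|e|\,x(e).$$

Then $\sum_v r_v\le16\omega$, and the edges at $v$ longer than $r_v$ have total $x$-value at most $1/8$. Let $R_v$ be the least integral power of two, not smaller than $r_v$, such that the edges longer than $R_v$ with an end in $B(v,r_v)$ have total $x$-value at most $1/8$.

**Lemma 11.** *Each terminal $v$ can be assigned a terminal $c(v)$, called its relay, such that $|v\,c(v)|\le2r_v$ and $R_{c(v)}=R_v$, and such that the sum of $R_c$ over the distinct relays $c$ is $O(\omega)$.*

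**Proof.** If $R_v<2r_v$, let $c(v)=v$. These relays contribute at most $32\omega$.

For each power of two $R$, scan the remaining terminals with $R_v=R$ in nondecreasing order of $r_v$. Make $v$ its own relay if $B(v,r_v)$ is disjoint from the balls of the relays already chosen in this scan. Otherwise, assign $v$ to one whose ball it meets.

By the minimality of $R_v$, each chosen ball meets edges longer than $R/2$ of total value more than $1/8$. An edge meets at most two chosen balls. So the scan chooses at most $16\,x(\{e:|e|>R/2\})$ relays. Multiplying by $R$ and summing over $R$ gives at most $64\omega$. ∎

### 6.2. Local Edges

For each terminal $v$, fix a cube $C_v\supseteq B(v,r_v)$ of side at most $12r_v$. Start with the following edges.

- **(a)** Join each terminal $v$ to $c(v)$.
- **(b)** Join $v$ to all nodes of $H(C)$, for every cube $C\ni v$ of side at most $1200r_v$.
- **(c)** Join each relay $c$ to all nodes of $H(C)$, for every cube $C$ of side at most $1200R_c$ whose distance from $c$ is at most twice its side.
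- **(d)** Join $v$ to $h(C)$, for every top cube $C\subseteq C_v$ with $x([v,C])\ge1/4$.

**Lemma 12.** *These edges have total length $O(\alpha\omega)$. If a cube $C$ contains a terminal $v$ and has side at most $1200R_v$, then they connect $v$ to every node of $H(C)$ in at most two hops.*

**Proof.** The edges (a) have length $O(\omega)$. In (b) and (c), each terminal or relay uses $O(1)$ cubes of each side length. For each cube it receives fewer than $\alpha$ edges, each of length at most three times the side. Summing geometric series and using Lemma 11 gives $O(\alpha\omega)$.

For (d), fix $v$ and a class, so that the cubes concerned are disjoint. If the side of $C$ is at most $\operatorname{dist}(v,C)$, then

$$|v\,h(C)|\le2\operatorname{dist}(v,C)\le8\sum_{e\in[v,C]}|e|\,x(e).$$

These cubes contribute at most $r_v$ in total. Among the other cubes there are $O(1)$ of each side length. Each contributes at most twice its side, and all sides are at most $12r_v$. They therefore contribute $O(r_v)$. Summing over terminals and classes gives $O(\alpha\omega)$.

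The second statement follows from (b) if the side of $C$ is at most $r_v$, and from (a) and (c) otherwise. ∎

### 6.3. Connecting the Demands

**Lemma 13.** *Adding edges of total length $O(\alpha\omega)$ to the local edges gives a 3-path for every demand.*

**Proof.** Name the ends of each demand so that $r_s\ge r_t$. We distinguish three cases, which together cover all demands.

*Case 1: $|st|\le100r_s$ and $|st|\le100R_t$.* Some cube $C$ of side at most $12|st|$ contains both $s$ and $t$. By (b) and Lemma 12, $h(C)$ is within one hop of $s$ and two hops of $t$. No edge is added.

*Case 2: $|st|>100R_t$.* With probability at least $3/4$, the last edge of the random path has length at most $r_t$ and the preceding edge has length at most $R_t$. The path then has three edges, and the first one joins $s$ to $B(t,2R_t)$.

Choose a cube $C'_t\supseteq B(t,2R_t)$ of side at most $24R_t$. Then $x([s,C'_t])\ge3/4$, and all edges of $[s,C'_t]$ have length between $|st|/2$ and $2|st|$. Hence

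$$|s\,h(C'_t)|\le6\sum_{e\in[s,C'_t]}|e|\,x(e).\tag{6.10}$$

Group these demands by $s$ and by the grid and class of $C'_t$. In each group, join $s$ to $h(C)$ for every inclusionwise minimal cube $C$ among the cubes $C'_t$. By (6.9) and Lemma 12, every demand of the group now has a 3-path. The minimal cubes are disjoint, so (6.10) bounds the added length by $r_s$. There are $O(\alpha)$ groups for each $s$, which gives $O(\alpha\omega)$ in total.

*Case 3: $|st|>100r_s$.* Call $C_s\times C_t$ the *box* of the demand. With probability at least $3/4$, the first edge of the random path has length at most $r_s$ and its last edge has length at most $r_t$. The path is then $(s,u,v,t)$ with $(u,v)$ in the box. Every pair of nodes in the box has length between $|st|/2$ and $2|st|$.

Group these demands by $i=\lfloor\log_2|st|\rfloor$, by the grids of $C_s$ and $C_t$, and by the *difference* between the classes of $C_s$ and $C_t$. There are $O(\alpha)$ groups for each $i$.

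Let $E_i$ be the set of ordered pairs of nodes at distance between $2^{i-1}$ and $2^{i+2}$, and extend $x$ to ordered pairs by $x(u,v)=x(uv)$. Then $\sum_i2^ix(E_i)=O(\omega)$. It therefore suffices to connect the demands of each group with at most $8x(E_i)$ edges taken from $E_i$.

Process a group in stages, in increasing order of the class of $C_s$. At each stage, consider the demands of the current class that still have no 3-path, and take the inclusionwise minimal boxes among theirs. If two distinct minimal boxes intersect, then one has a strictly smaller first factor and a strictly larger second factor than the other. This relation is a partial order, a familiar property of crossing rectangles (see, e.g., [6]). Its antichains consist of disjoint boxes.

By Dilworth's theorem [10], the minimal boxes can be partitioned into as many chains as there are boxes in a largest antichain. *Select* the boxes of such an antichain, and add two kinds of edges.

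- For each chain, add $h(C)h(C')$, where $C$ is its smallest first factor and $C'$ is its smallest second factor. By (6.9) and (b), these edges connect all demands of the stage.
- For each selected box $C\times C'$, add $h(\widehat C)h(\widehat{C'})$, provided that both top cubes exist and this pair lies in $E_i$.

At most two edges are added per selected box. It remains to count the selected boxes.

Boxes selected at the same stage are disjoint. If two boxes from different stages intersect, then the earlier one lies in the later one, because both of its classes are smaller. The selected boxes thus form a forest under inclusion.

Let $X$ be a selected box with at most one child. Let $Y$ be that child, or $Y=\emptyset$ if there is none. We claim that

$$x(X\setminus Y)\ge1/2 .$$

The box $X$ belongs to a demand $(s,t)$ that had no 3-path when its stage began. Suppose that the claim fails. Then, with probability more than $1/4$, the random path of this demand is $(s,u,v,t)$ with $(u,v)\in Y$. In particular $Y\neq\emptyset$, say $Y=C\times C'$. We have $\widehat C\subseteq C_s$ and $\widehat{C'}\subseteq C_t$, and both $x([s,\widehat C])$ and $x([t,\widehat{C'}])$ exceed $1/4$. So (d) joins $s$ to $h(\widehat C)$ and $t$ to $h(\widehat{C'})$. The pair $(h(\widehat C),h(\widehat{C'}))$ lies in $X$, hence in $E_i$, and it was added when $Y$ was selected. Thus $(s,t)$ already had a 3-path, a contradiction.

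The sets $X\setminus Y$ are pairwise disjoint, so at most $2x(E_i)$ selected boxes have at most one child. In any rooted forest, at least half of the vertices have at most one child. Hence at most $4x(E_i)$ boxes are selected, and at most $8x(E_i)$ edges are added. ∎

### 6.4. The Second Path

**Lemma 14.** *If an edge set $F$ of length $\omega'$ contains a 3-path for every demand, then the TNHNDP has a solution of length $O(\omega'+\omega)$.*

**Proof.** We may assume that no Steiner node has degree one in $F$. Let $S(u)$ consist of $u$ and the two other nodes nearest to it, and let $\sigma_u$ be the distance from $u$ to the farther of these two. Let $F'$ contain all edges inside $S(u)\cup S(v)$, for every $uv\in F$. Its length is

$$O\Big(\omega'+\sum_u\deg_F(u)\,\sigma_u\Big).$$

At most one edge at $u$ is shorter than $\sigma_u$. So if $\deg_F(u)\ge2$, then $\deg_F(u)\sigma_u$ is at most twice the length of $F\cap\delta(u)$. If $\deg_F(u)=1$, then $u$ is a terminal, and $x(\delta(u))\ge2$ together with $x\le1$ gives $\sigma_u\le r_u/8$. Hence $F'$ has length $O(\omega'+\omega)$.

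Write a 3-path of $F$ for the demand $(s,t)$ as $(s,u,v,t)$, repeating a node if the path is shorter. The set $F'$ contains all edges between $s$ and $S(u)$, between $S(u)$ and $S(v)$, and between $S(v)$ and $t$. Thus any $u'\in S(u)\setminus\{s,t\}$ and $v'\in S(v)\setminus\{s,t\}$ give a path $(s,u',v',t)$ in $F'$, or $(s,u',t)$ if $u'=v'$.

If $st\in F'$, take one such path together with the edge $st$. Otherwise $t\notin S(u)$ and $s\notin S(v)$, so we can choose two nodes in each of $S(u)\setminus\{s,t\}$ and $S(v)\setminus\{s,t\}$. Match the two chosen pairs so that every common node is matched to itself. The two resulting paths are internally node-disjoint. ∎

**Proof of Theorem 3.** Lemmas 12–14 give a solution of weight $O(\alpha)\cdot wx$. Cubes smaller than a third of the minimum distance between nodes add no edge. For rational data, only polynomially many cubes are therefore relevant. The chain partitions and antichains are found by bipartite matching, and the other steps are explicit. ∎

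## 7. CONCLUSION

We have shown that Euclidean weights do not make the TNHNDP with arbitrary demands approximable within a constant for any fixed $L\ge3$, unless P = NP. Under the same assumption, no relaxation solvable in polynomial time has a bounded gap on a line, whatever variables and inequalities it uses. For $L=3$ in fixed dimension, the worst-case gap of the natural formulation has order $\log n/\log\log n$. Even a complete description of all rooted subproblems would leave this order unchanged.

These are worst-case statements. Our instances use Steiner nodes and are strongly clustered, so they do not account for the particular gaps observed in [9] on small instances.

Several questions remain. For $L=3$, the best polynomial time ratio lies between $(\log n)^\gamma$, under the assumption of Theorem 1, and $O(\log n/\log\log n)$. Our exponent $\gamma$ is small, and we have not tried to optimize it. Our lower bounds also use one local hop at each end of a long edge, so they do not settle the case $L=2$ in fixed dimension.
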